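\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\D{\mathcal{D}}
\def\QQ{\mathcal{Q}}
\def\d{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Undecidability of Parametric Integral Inequalities\\ of R\'enyi Entropy Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Guo, Yuan and Gao found sufficient conditions on the parameters $(n,p,\mu)$ for the concavity of the R\'enyi entropy power by reducing it to an integral inequality for a differential form in the density, and then to quantifier elimination. We ask which sets can be the exact parameter range of such an inequality when forms of any even order are allowed. Within the region $p>0$, $p\ge 1-1/n$, we prove that they are precisely the effectively closed sets. The range need not be semialgebraic, best constants can be noncomputable, and at one fixed order validity is undecidable in every dimension, including $n=1$. For the linear heat equation with $n\ge2$, it is also undecidable whether the integral of a differential form is nonincreasing in time. The forms in our proofs are built for the purpose and have large order.
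\end{abstract}

\section{Introduction}

For a probability density $u$ on $\R^n$, the {\em R\'enyi entropy} of order $p>0$ and the {\em R\'enyi entropy power} with parameter $\mu$ are
\[
H_p(u)=\frac1{1-p}\log\int_{\R^n}u^p\,\d x,\qquad N_p(u)=\exp\Big(\frac\mu n H_p(u)\Big),
\]
where $H_1$ is Shannon's entropy. Costa \cite{Costa} showed that $N_1$, with $\mu=2$, is concave in time along the heat equation. Savar\'e and Toscani \cite{ST} extended this to the {\em nonlinear heat equation}
\begin{equation}\label{heat}
\partial_tu=\Delta u^p,
\end{equation}
with $\mu=2+n(p-1)$ and $p\ge1-1/n$.

Results of this kind rest on integral inequalities. Following \cite{GYG}, a {\em differential form of order $k$} is a polynomial in $u$ and its spatial derivatives in which every monomial has degree $k$ and contains $k$ differentiations in all. Differentiating $\int u^p$ along \eqref{heat} $m$ times leads to inequalities of the type
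\begin{equation}\label{ineq}
\int_{\R^n}u^{\gamma-2m}F\,\d x\ge0,\qquad \gamma=p+m(p-1),
\end{equation}
where $F$ is a differential form of order $2m$. The usual way to prove \eqref{ineq} is to subtract {\em constraints} from $F$, that is, forms whose integrals are known to be zero or nonnegative, until the remainder is pointwise nonnegative. This method is developed and applied in \cite{JM,CG,ZAG,GYG20,WYG}.

Guo, Yuan and Gao \cite{GYG} gave a parametric version of the method, in which the coefficients of $F$ depend on $n,p,\mu$. For a fixed list of constraints, quantifier elimination describes the parameters at which the method succeeds by a formula $\Phi(n,p,\mu)$ made of finitely many polynomial inequalities. They point out that their formula is only a sufficient condition, one reason being that constraints may be missing. This suggests a question. {\em Can the exact parameter range of \eqref{ineq} always be described by such a formula, once enough constraints are known? If not, which sets occur?}

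We answer both parts in the region $p>0$, $p\ge1-1/n$. The ranges that occur are exactly the effectively closed sets, that is, the complements of unions of rational balls that a program can list (Theorem \ref{th-range}). For example, there is an inequality \eqref{ineq} that holds if and only if $\mu$ is an integer. At one fixed order, validity is undecidable in every dimension, and no recursively enumerable list of constraints is complete (Corollary \ref{cor}). For rational $p$, we also determine which real numbers are best constants in inequalities with rational coefficients (Theorem \ref{th-const}). Finally, for $p=1$ and $n\ge2$, undecidability persists for forms that arise as time derivatives along the heat equation (Theorem \ref{th-heat}). Our forms have large order, and we make no claim about the particular forms that come from derivatives of $N_p$.

Section 2 gives a procedure that turns a polynomial inequality on the integer lattice into an equivalent inequality \eqref{ineq}. Section 3 derives the main results and compares them with earlier work. Section 4 concludes.

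\section{Reduction Procedure}

\subsection{Notations}

Write $\ell=\log u$. A {\em normalized form of order $k\ge1$} is a polynomial $Q$ in the derivatives $\partial^\alpha\ell$, $|\alpha|\ge1$, each monomial of which contains $k$ differentiations in all. The map $Q\mapsto F=u^kQ$ is a bijection onto the differential forms of order $k$, and it preserves rationality of the coefficients in both directions. Thus \eqref{ineq} reads $\int u^\gamma Q\,\d x\ge0$.

A normalized form of order $2m$ is {\em invariant} if it is a linear combination of sums $\sum_{a_1,\dots,a_m=1}^n$ of products of derivatives of $\ell$ in which each $\partial_{a_i}$ occurs twice. Such an expression makes sense in every dimension. A {\em parametric form} is an invariant form of order $2m\ge4$ with coefficients in $\Q[n,p,\mu]$. The form $(p-1)u^{-4}E_{2,n}$ of \cite{GYG} is an example.

In this section $\gamma$ may be any real number with
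\begin{equation}\label{gam}
n\gamma+k>n.
\end{equation}
A smooth positive probability density is {\em admissible} if
\[
\int u^\gamma\nu^k\,\d x<\infty,\qquad \nu=\frac1{1+|x|}+\sum_{j=1}^k|\nabla^j\ell|^{1/j}.
\]
This makes every monomial of $u^\gamma Q$ integrable. We call $Q$ {\em valid} if $\int u^\gamma Q\,\d x\ge0$ for all admissible $u$. The next lemma, proved in Section \ref{s-test}, reduces validity to compactly supported test functions. When $\gamma>0$, it also shows that restricting to rapidly decaying densities would give the same notion.

\begin{lemma}\label{lm-test}
Assume \eqref{gam}. A normalized form $Q$ of order $k$ is valid if and only if
\[
I(\ell):=\int_{\R^n}e^{\gamma\ell}Q(\ell)\,\d x\ge0\qquad\text{for all }\ell\in C_c^\infty(\R^n).
\]
If $Q$ is not valid and $\gamma>0$, the inequality fails for an admissible density that is a multiple of a Gaussian outside a compact set.
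\end{lemma}

\subsection{The three steps}

The input is a real polynomial $g(z)=\sum g_\alpha z^\alpha$ in $r$ variables, of degree at most $4d$ with $d\ge1$, together with a number
\begin{equation}\label{Lam}
\Lambda\ge8d\sum_\alpha|g_\alpha|.
\end{equation}
The output is a form that is valid exactly when $g\ge0$ on $\Z^r$. A dot denotes the derivative in an auxiliary variable $\tau$. The three lemmas below are proved in Sections \ref{s1}--\ref{s3}.

In step 1, we construct an inequality for several functions of one variable. Let $y=(a,b,c,s,z,w)$, with $a,b,c,s\in\R$ and $z,w\in\R^r$, and let $f$ be one more scalar function. Put
\[
W=(1+|z|^2)^d,\qquad \omega=fs^2W,\qquad \rho_1=\omega^2a^2,\qquad \rho_2=\omega^2b^2,
\]
and, with $A(x)=(x_i^2-x_i)_{i=1}^r$,
\[
E_1=(\dot\rho_1+\dot\rho_2+\omega^2c^2)z,\quad E_2=\rho_1\dot z,\quad E_3=\rho_2\dot w,\quad E_4=2\dot\rho_2\,A(w-z).
\]
Both $\omega$ and $\dot\omega$ are divisible by $s$. Hence each $h_i=E_i/(\omega s)$ is a vector of polynomials in $y,\dot y,f,\dot f$, linear in $(f,\dot f)$. Let $\delta(z)=\dist(z,\Z^r)$ and define
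\begin{equation}\label{LU}
\begin{aligned}
L(y;f)&=f^2s^4c^2g(z)+\Lambda\Big(\omega^2s^2+\sum_{i=1}^4|h_i|^2\Big),\\
U(y)&=s^4W^2\big(a^2\delta(z)+b^2\delta(w)\big).
\end{aligned}
\end{equation}
One may think of masses $\rho_1,\rho_2$ placed at $z,w$. The equations $E_i=0$ say that mass enters only when $z=0$, that a point moves only when it carries no mass, and that mass passes between the points only when $w-z\in\{0,1\}^r$. So mass can reach every lattice point and no other point. It leaves at rate $\omega^2c^2$, at the price $g(z)/W^2$.

\begin{lemma}\label{lm1}
{\rm(1)} If $g\ge0$ on $\Z^r$, then $\Lambda\frac{\d}{\d\tau}\big(f^2U(y)\big)\le L(y;f)$ almost everywhere, for all smooth $y,f$ on an interval.

{\rm(2)} Otherwise, for every integer $N\ge1$ there are a smooth $y$ on $\R$ and $e\in C_c^\infty(\R)$ with $\int L(y;e^N)\,\d\tau<0$.
\end{lemma}

In step 2, we encode all components of $y$ in one function $\phi$. Put
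\[
J=32r+84,\qquad M=8d+32,\qquad [\phi]=(\phi,\dot\phi,\dots,\phi^{(J)}).
\]
We carry along a multiplier $\psi$, which can be taken equal to $1$ everywhere except in Section \ref{s-heat}.

\begin{lemma}\label{lm2}
There are a polynomial $B([\phi];\psi,\dot\psi)$, homogeneous of degree $M$ in $[\phi]$ and of degree $2$ in $(\psi,\dot\psi)$, and a locally Lipschitz function $V$ on $\R^{J+1}$, homogeneous of degree $M$, with the following properties.

{\rm(1)} If $g\ge0$ on $\Z^r$, then $\Lambda\frac{\d}{\d\tau}\big(\psi^2V([\phi])\big)\le B([\phi];\psi,\dot\psi)$ almost everywhere, for all smooth $\phi,\psi$ on an interval.

{\rm(2)} Otherwise, for every integer $q\ge1$ there is $\phi\ge0$, positive exactly on a bounded open interval, such that $\phi^{1/q}$ is smooth on $\R$ and $\int B([\phi];1,0)\,\d\tau<0$.
\end{lemma}

In step 3, we obtain a differential form by taking $\ell$ itself as the variable $\tau$. Let $m_0=2JM+2$ and fix $m>m_0$. Put $G=|\nabla\ell|^2$. On the set $\{G>0\}$ define
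\[
v=\frac{\nabla\ell}G,\qquad \rho=e^{\gamma\ell}G^m,\qquad
\beta_1=\frac{\dv(\rho v)}{M\rho}=\frac1M\Big(\gamma+\frac{\Delta\ell}G+(m-1)\frac{\nabla\ell\cdot\nabla G}{G^2}\Big).
\]
Let $\beta_0=1$, $\beta_{j+1}=v\cdot\nabla\beta_j+\beta_1\beta_j$, and $\beta=(\beta_0,\dots,\beta_J)$. By induction, $G^{2j}\beta_j$ is an invariant form of order $4j$ for $j\ge1$, and it involves derivatives of order at most $j+1$. Therefore
\begin{equation}\label{QQ}
\QQ(\ell;\psi):=G^mB(\beta;\psi,v\cdot\nabla\psi)=G^{m-m_0}B(G^{2J}\beta;\,G\psi,\nabla\ell\cdot\nabla\psi)
\end{equation}
is a polynomial divisible by $G^{m-m_0}$, and $Q(\ell):=\QQ(\ell;1)$ is an invariant form of order $2m$.

\begin{lemma}\label{lm3}
{\rm(1)} If $g\ge0$ on $\Z^r$, then $\int e^{\gamma\ell}\QQ(\ell;\psi)\,\d x\ge0$ for all $\ell\in C_c^\infty(\R^n)$ and all smooth $\psi$.

{\rm(2)} Otherwise, $\int e^{\gamma\ell}Q(\ell)\,\d x<0$ for some $\ell\in C_c^\infty(\R^n)$.
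\end{lemma}

The outcome of the procedure is the following theorem.

\begin{theorem}\label{th-red}
Assume \eqref{Lam}, $m>m_0$ and $n\gamma+2m>n$. Then $Q$ is valid if and only if $g\ge0$ on $\Z^r$. Moreover,
\[
Q=\sum_\alpha g_\alpha Q_\alpha+\Lambda Q_*,
\]
where the invariant forms $Q_\alpha,Q_*$ have coefficients in $\Q[\gamma]$ and otherwise depend only on $r,d,m$. If $z^\alpha$ is a square, then $Q_\alpha\ge0$ pointwise.
\end{theorem}

\begin{proof}
The equivalence follows from Lemmas \ref{lm-test} and \ref{lm3}. The polynomial $L$ is linear in $(g,\Lambda)$, and the coefficient of $g_\alpha$ is $f^2s^4c^2z^\alpha$. The passage to $B$ in Section \ref{s2} and the passage to $Q$ in \eqref{QQ} consist of substitutions over $\Q[\gamma]$ that do not involve $(g,\Lambda)$, and of multiplication by $G^m\ge0$. This gives the other assertions.
\end{proof}

\subsection{Proof of Lemma \ref{lm-test}}\label{s-test}

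Suppose that $I\ge0$ on $C_c^\infty$, and let $u$ be admissible. Let $\chi_R(x)=\chi(x/R)$, $R\ge1$, where $0\le\chi\in C_c^\infty$ equals $1$ near $0$. Then $|\nabla^j\chi_R|\le C\nu^j$.

If $\gamma\ne0$, put $\varphi=u^{\gamma/k}$. Then $u^\gamma Q=\varphi^kQ(\frac k\gamma\log\varphi)=:\widetilde F(\varphi)$ is a differential form of order $k$ in $\varphi$. For $\varepsilon>0$,
\[
\int\widetilde F(\chi_R\varphi+\varepsilon)\,\d x=\varepsilon^k\,I\Big(\frac k\gamma\log\big(1+\chi_R\varphi/\varepsilon\big)\Big)\ge0 .
\]
Let $\varepsilon\to0$ and then $R\to\infty$. Since $|\nabla^j(\chi_R\varphi)|\le C\varphi\nu^j$ for $j\le k$, dominated convergence gives $\int u^\gamma Q\,\d x\ge0$.

If $\gamma=0$, then $k>n$. Put $h=\ell-\ell(0)$. Hardy's inequality along rays gives $\|h/|x|\|_{L^k}\le\frac k{k-n}\|\nabla\ell\|_{L^k}$. Also $|\nabla^j(\chi_Rh)|\le C(\nu+|h|/|x|)^j$ for $1\le j\le k$. So $\int Q\,\d x=\lim_{R\to\infty} I(\chi_Rh)\ge0$.

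Conversely, suppose that $I(\ell)<0$. After translating and rescaling, $\ell$ is supported in $(0,1)^n$. Put $\ell_q(x)=\sum_{i\in\{0,\dots,q-1\}^n}\ell(qx-i)$, so that $I(\ell_q)=q^kI(\ell)$. Choose a smooth $u_0>0$ equal to $1$ on $[0,1]^n$ and to $|x|^{-\sigma}$ for large $|x|$, where $\sigma>n$ and $\sigma\gamma+k>n$. This is possible by \eqref{gam}. If $\gamma>0$, use the tail $e^{-|x|^2}$ instead. For $u=u_0e^{\ell_q}$ we get $\int u^\gamma Q\,\d x=q^kI(\ell)+O(1)$, which is negative for large $q$. Dividing $u$ by its mass gives an admissible density and does not change the sign. \qed

\subsection{Proof of Lemma \ref{lm1}}\label{s1}

(1) For $|\alpha|\le4d$, the gradient of $z^\alpha(1+|z|^2)^{-2d}$ has norm at most $8d$. So $g/W^2$ is $\Lambda$-Lipschitz. Since it is nonnegative on $\Z^r$,
\begin{equation}\label{lip}
-\Lambda W^2\delta(z)\le g(z)\qquad\text{for all }z\in\R^r.
\end{equation}
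The function $\delta$ is $1$-Lipschitz and satisfies
\[
\delta(z)\le|z|,\qquad |\delta(w)-\delta(z)|\le\delta(w-z)\le2|A(w-z)|.
\]
The last inequality holds because $\max(|x|,|x-1|)\ge\frac12$ for real $x$. Now $f^2U=\rho_1\delta(z)+\rho_2\delta(w)$. Hence, almost everywhere,
\begin{align*}
\frac{\d}{\d\tau}(f^2U)&\le\rho_1|\dot z|+\rho_2|\dot w|+(\dot\rho_1+\dot\rho_2+\omega^2c^2)\delta(z)+\dot\rho_2\big(\delta(w)-\delta(z)\big)-\omega^2c^2\delta(z)\\
&\le\sum_{i=1}^4|E_i|-\omega^2c^2\delta(z).
\end{align*}
Multiply by $\Lambda$, and use \eqref{lip} and $|E_i|=|\omega s||h_i|\le\frac14\omega^2s^2+|h_i|^2$.

(2) Let $z_*\in\Z^r$ satisfy $g(z_*)<0$. We define functions $\tilde a,\tilde b,\tilde c,z,w$, all initially zero, by the following moves. They are performed smoothly and one at a time, and variables not mentioned in a move stay constant.
\begin{enumerate}
\item Raise $\tilde a$ from $0$ to $1$.
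\item Move $w$ to a point of $z+\{0,1\}^r$. Rotate $(\tilde a,\tilde b)$ along the unit circle from $(1,0)$ to $(0,1)$. Move $z$ to a point of $w-\{0,1\}^r$. Rotate $(\tilde a,\tilde b)$ back. Such a cycle can change any coordinate of $z$ by $\pm1$; repeat it until $z=z_*$.
\item Lower $\tilde a$ monotonically to $0$, with $\tilde c=(-2\tilde a\dot{\tilde a})^{1/2}$. At all other times $\tilde c=0$.
\item Return $z$ and $w$ to $0$.
\end{enumerate}
Let $e\in C_c^\infty$ equal $1$ near the interval occupied by the moves. Put $f=e^N$, let $s$ be a positive constant, and set $(a,b,c)=(\tilde a,\tilde b,\tilde c)/(s^2W)$. Then $\rho_1=\tilde a^2$, $\rho_2=\tilde b^2$ and $\omega^2c^2=\tilde c^2$. During the moves $E_i=0$ and $\omega s\ne0$, and at other times $a=b=c=0$. So all $h_i$ vanish identically, and
\[
\int L\,\d\tau=\frac{g(z_*)}{W(z_*)^2}+\Lambda s^6\int f^2W^2\,\d\tau .
\]
This is negative for small $s$. All the functions are smooth except possibly $c$, which is continuous. Since $L$ does not contain $\dot c$, we may replace $c$ by a uniformly close smooth function. \qed

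\subsection{Proof of Lemma \ref{lm2}}\label{s2}

We first make $L$ homogeneous. It has degree at most $4d+10$ in $(y,\dot y)$, has degree at most $2$ in $\dot y$, and is a quadratic form in $(f,\dot f)$. Put $N=2d+8$ and $S=2r+5$. For $Y=(e,Y')\in\R^S$ define
\[
L^*(Y;\psi)=L(Y'/e;\,e^N\psi),\qquad U^*(Y)=e^{2N}U(Y'/e).
\]
The substitution in $L$ produces the factor $e^{2N}$ and a denominator dividing $e^{4d+14}$. So $L^*$ is a polynomial divisible by $e^2$, homogeneous of degree $2N$ in $(Y,\dot Y)$ and of degree $2$ in $(\psi,\dot\psi)$.

Each of the two terms of $U^*$ has the shape $e^{10}\cdot(\text{polynomial})\cdot\delta(\,\cdot\,/e)$, and $\delta$ is bounded and Lipschitz. So $U^*$, extended by zero to $e=0$, is locally Lipschitz and locally $O(e^2)$. If $g\ge0$ on $\Z^r$, then for all smooth $Y,\psi$,
\begin{equation}\label{hom}
\Lambda\frac{\d}{\d\tau}\big(\psi^2U^*(Y)\big)\le L^*(Y;\psi)\qquad\text{a.e.}
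\end{equation}
Indeed, this is Lemma \ref{lm1}(1) where $e\ne0$, and both sides vanish where $e=0$.

Next we read $Y$ from the Fourier modes of $\phi$. For $1\le j\le2S$, Hermite interpolation gives a polynomial $\pi_j$ over $\Q(\mathrm i)$, of degree less than $4(4S+1)=J$, such that
\begin{equation}\label{filter}
\pi_j(\mathrm il+x)=\mathbf 1_{l=j}+O(x^4)\quad(x\to0)\qquad\text{for all integers }|l|\le2S.
\end{equation}
For real $\phi$ and $1\le j\le S$, put
\[
Y_j[\phi]=|\pi_{2j}(\partial_\tau)\phi|^2-|\pi_{2j-1}(\partial_\tau)\phi|^2 .
\]
These are rational quadratic forms in $\phi,\dots,\phi^{(J-1)}$. Define $B=L^*(Y[\phi];\psi)$ and $V=U^*(Y[\phi])$. Both are homogeneous of degree $4N=M$ in $[\phi]$, and (1) follows from \eqref{hom}.

For (2), take $y,e$ from Lemma \ref{lm1}(2), and write $\int L(y;e^N)\,\d\tau=-\sigma<0$. For $0<\varepsilon\le1$ put
\[
Y^\varepsilon=e\cdot(1,a,b,\sqrt\varepsilon\,c,\sqrt\varepsilon\,s,z,w).
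\]
Multiplying $c,s$ by $\sqrt\varepsilon$ and replacing $\tau$ by $\varepsilon\tau$ multiplies $\omega$ by $\varepsilon$, each $E_i$ by $\varepsilon^3$, each $h_i$ by $\varepsilon^{3/2}$, and $L$ by $\varepsilon^3$. Hence
\begin{equation}\label{slow}
\int L^*\big(Y^\varepsilon(\varepsilon\,\cdot);1\big)\,\d\tau=-\sigma\varepsilon^2.
\end{equation}
Let $\chi=\chi_0^q$, where $\chi_0\ge0$ is smooth, is positive exactly on a bounded open interval, and equals $1$ on the support of $e$. Put
\[
c_{2j}=\chi\,(1+Y_j^\varepsilon/4),\qquad c_{2j-1}=\chi\,(1-Y_j^\varepsilon/4),\qquad
\phi(\tau)=C\chi(\varepsilon\tau)+2\sum_{j=1}^{2S}c_j(\varepsilon\tau)\cos j\tau .
\]
For a large $C$ independent of $\varepsilon$, the function $\phi$ is $\chi(\varepsilon\tau)$ times a positive smooth function. Thus $\phi^{1/q}$ is smooth.

Every derivative of $c_j$ is bounded uniformly in $\varepsilon$. So \eqref{filter} gives $\pi_j(\partial_\tau)\phi=c_j(\varepsilon\tau)\exp(\mathrm ij\tau)+O(\varepsilon^4)$ in $C^1(\R)$. Since $c_{2j}^2-c_{2j-1}^2=Y_j^\varepsilon$, we obtain $Y[\phi]=Y^\varepsilon(\varepsilon\,\cdot)+O(\varepsilon^4)$ in $C^1(\R)$. These functions are supported in an interval of length $O(1/\varepsilon)$. By \eqref{slow},
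\[
\int B([\phi];1,0)\,\d\tau=-\sigma\varepsilon^2+O(\varepsilon^3),
\]
which is negative for small $\varepsilon$. \qed

\subsection{Proof of Lemma \ref{lm3}}\label{s3}

(1) Consider the vector field
\[
\mathbf V=\psi^2V(\beta)\rho v=e^{\gamma\ell}\psi^2G^{m-m_0+1}V(G^{2J}\beta)\nabla\ell .
\]
The second expression shows that $\mathbf V$ is Lipschitz on $\R^n$, has compact support, and is $O(G)$. Thus $\dv\mathbf V=0=\QQ$ at every point where $G=0$.

Along an integral curve of $v$ in $\{G>0\}$, let $\phi>0$ solve $\dot\phi=\beta_1\phi$. Then $[\phi]=\phi\beta$. Dividing the inequality of Lemma \ref{lm2}(1) by $\phi^M$ gives
\[
\Lambda\,(v\cdot\nabla+M\beta_1)\big(\psi^2V(\beta)\big)\le B(\beta;\psi,v\cdot\nabla\psi)
\]
almost everywhere on the curve. The right side is continuous, so the inequality holds at every point where the locally Lipschitz function $\psi^2V(\beta)$ is differentiable. Multiplying by $\rho$ and using the definition of $\beta_1$, we get $\Lambda\dv\mathbf V\le e^{\gamma\ell}\QQ(\ell;\psi)$ almost everywhere in $\R^n$. Integration proves (1).

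(2) First let $n=1$. Take $\phi$ from Lemma \ref{lm2}(2) with $q=2m-1$, positive on $(\tau_0,\tau_1)$. Solve
\[
\ell'=\big(e^{-\gamma\ell}\phi(\ell)^M\big)^{1/q},\qquad \ell(0)\in(\tau_0,\tau_1).
\]
The right side is a smooth function of $\ell$. So $\ell$ is an increasing bijection from $\R$ onto $(\tau_0,\tau_1)$, and all its derivatives tend to $0$ at $\pm\infty$. In the variable $\tau=\ell(x)$ we have $v\,\partial_x=\partial_\tau$, $\rho v=\phi^M$ and $\rho\,\d x=\phi^M\d\tau$. Therefore $\beta=[\phi]/\phi$, and
\[
\int_\R e^{\gamma\ell}Q\,\d x=\int B([\phi];1,0)\,\d\tau<0 ,
\]
with absolute convergence.

Use cutoffs on $R\le|x|\le R+1$ to make $\ell$ equal to $\tau_0$ on the far left and to $\tau_1$ on the far right. The change in the integral tends to $0$ as $R\to\infty$, so the integral stays negative for large $R$. Since $Q$ has even order, it is unchanged by $x\mapsto-x$. Joining $\ell$ to a translate of its mirror image thus doubles the integral. Subtracting $\tau_0$ multiplies the integral by a positive constant and gives the required $\ell\in C_c^\infty(\R)$.

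For $n\ge2$, write $x=(x_1,x')$ and use $\ell(x_1)\chi(|x'|-R)$, where $\chi$ is smooth, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. The region $|x'|\le R$ contributes a negative constant times $R^{n-1}$, and the rest contributes $O(R^{n-2})$. \qed

\section{The exact parameter ranges}

From now on $\gamma=p+m(p-1)$ for a form of order $2m\ge4$, as in \eqref{ineq}. The parameters lie in
\[
\D=\{(n,p,\mu):\ n\in\N_{>0},\ p>0,\ p\ge1-1/n,\ \mu\in\R\}.
\]
Condition \eqref{gam} holds on $\D$, because $n\gamma+2m-n=n(m+1)(p-1)+2m\ge m-1$. The {\em range} of a parametric form is the set of points of $\D$ at which it is valid.

A subset of $\R^j$ is {\em effectively closed} if its complement is the union of a recursively enumerable (r.e.) family of open balls with rational centers and radii. We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} in the following form: {\em every r.e.\ subset of $\Z^j$ is the projection to the first $j$ coordinates of $\{z\in\Z^r:P(z)=0\}$, for some $r$ and some $P\in\Z[z_1,\dots,z_r]$.}

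\subsection{The sets that occur}

\begin{theorem}\label{th-range}
A subset of $\D$ is the range of a parametric form if and only if it equals $\D\cap K$ for an effectively closed set $K\subset\R^3$.
\end{theorem}

\begin{proof}
Let $K$ be effectively closed. Write the balls that form its complement as $\{\theta:|z_5\theta-z'|^2<z_4^2\}$, where $z'=(z_1,z_2,z_3)$ and $(z_1,\dots,z_5)$ runs through an r.e.\ subset of $\Z^5$. Let $P$ be a polynomial for this subset. For $\theta=(n,p,\mu)$ put
\begin{equation}\label{gtheta}
g(z)=|z_5\theta-z'|^2-z_4^2+z_4^2P(z)^2,\qquad \Lambda=8d\sum_{|\alpha|\le4d}(1+g_\alpha^2),
\end{equation}
where $4d$ bounds the degree in $z$. At a lattice point with $P\ne0$ we have $g\ge0$. At a lattice point with $P=0$ we have $g<0$ exactly when $\theta$ lies in the corresponding ball. So $g\ge0$ on $\Z^r$ if and only if $\theta\in K$. The quantities $g_\alpha,\Lambda,\gamma$ belong to $\Q[n,p,\mu]$, and \eqref{Lam} holds. Theorem \ref{th-red} now gives a parametric form with range $\D\cap K$.

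Conversely, take a parametric form of order $k$. By Lemma \ref{lm-test} and approximation in $C^k$, it fails to be valid at $(n,p,\mu)\in\D$ exactly when $I(\ell)<0$ for one of the functions
\[
\ell=h(x)\prod_{i=1}^n(R^2-x_i^2)_+^{k+1},\qquad h\in\Q[x_1,\dots,x_n],\quad R\in\N_{>0}.
\]
Given $n,h,R$, we can compute $I(\ell)$ to any accuracy at rational $(p,\mu)$, and we can compute a Lipschitz constant for it on any rational box of parameters. So we can list the rational balls of radius less than $1$, centered in the plane with first coordinate $n$, on whose intersection with that plane these bounds certify $I(\ell)<0$. As $n,h,R$ and the accuracy vary, the points of $\D$ covered by these balls are exactly those outside the range.
\end{proof}

For an explicit example, take $r=d=1$ and $g(z)=(z-\mu)(z-\mu+1)$, with $\Lambda$ as in \eqref{gtheta}. The procedure gives a form of order $18566$ which is valid at a point of $\D$ if and only if $\mu\in\Z$. No formula made of finitely many polynomial inequalities describes this range.

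\begin{corollary}\label{cor}
There is an even number $k$ such that the following hold for every $n\ge1$ and every rational $p>0$ with $p\ge1-1/n$.

{\rm(1)} The set of valid normalized forms of order $k$ with rational coefficients is not r.e. In particular, no algorithm decides validity.

{\rm(2)} Let $Q_1,Q_2,\dots$ be an r.e.\ list of valid rational forms of order $k$. Then some valid rational form of order $k$ is not the sum of a pointwise nonnegative form and a finite combination $\sum c_iQ_i$ with real $c_i\ge0$.
\end{corollary}

A constraint with integral zero can be listed with both signs, so (2) covers both kinds of constraint in \cite{GYG}.

\begin{proof}
Let $\mathcal H\subset\Z$ be an r.e.\ set whose complement is not r.e. Apply Theorem \ref{th-range} to $K=\{(n,p,\mu):\dist(\mu,\mathcal H)\ge\frac12\}$, and let $k$ be the order of the resulting form. At an integer $\mu$ this form is valid exactly when $\mu\notin\mathcal H$, which proves (1). By Tarski's theorem \cite{Tarski}, it is decidable whether a given rational form has a representation as in (2) using only $Q_1,\dots,Q_j$. Every form with such a representation is valid. If every valid form had one, the valid forms would be r.e.
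\end{proof}

\subsection{Best constants}

In \cite{GYG} the parameter $\mu$ enters the form linearly. The next theorem treats linear dependence in the case of a best constant.

\begin{theorem}\label{th-const}
Fix $n\ge1$ and a rational $p>0$ with $p\ge1-1/n$. For $\mu_*\in\R$ the following are equivalent.

{\rm(1)} There are rational invariant forms $Q',Q''$ of the same order $2m\ge4$, with $Q''\ge0$ pointwise, such that $Q'-\mu Q''$ is valid exactly for $\mu\le\mu_*$.

{\rm(2)} The set of rational numbers greater than $\mu_*$ is r.e.
\end{theorem}

Condition (2) holds for every computable real number, such as $\pi$. It also holds for noncomputable ones, such as $1-\sum_{j\in\mathcal H}4^{-j}$ with $\mathcal H\subset\N_{>0}$ r.e.\ and undecidable.

\begin{proof}
If (1) holds, Theorem \ref{th-range} lets us list the rational $\mu$ at which validity fails. This gives (2).

Assume (2). Let $P$ be a polynomial for the r.e.\ set $\{(z_1,z_2)\in\Z^2:z_2\ne0,\ z_1/z_2>\mu_*\}$, choose an integer $T>|\mu_*|$, and put
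\[
g(z)=z_1z_2-\mu z_2^2+(T+1)(z_1^2+z_2^2)P(z)^2 .
\]
Let $|\mu|\le T$. At lattice points with $P\ne0$ we have $g\ge0$, and at those with $P=0$ we have $g=z_2^2(z_1/z_2-\mu)$. So $g\ge0$ on $\Z^r$ exactly when $\mu\le\mu_*$. Choose an integer $\Lambda$ satisfying \eqref{Lam} for all $|\mu|\le T$. Theorem \ref{th-red} gives $Q=Q'-\mu Q''$ with $Q''\ge0$, and proves the assertion for $|\mu|\le T$. Since $Q''\ge0$, it follows for all real $\mu$.
\end{proof}

\subsection{Monotone functionals of the heat equation}

The forms met in applications are usually time derivatives of other functionals. For instance, the concavity of Shannon's entropy is the monotonicity of the Fisher information $\int u|\nabla\ell|^2\,\d x$. For the linear heat equation in dimension at least two, this extra structure does not restore decidability.

\begin{theorem}\label{th-heat}
Let $K\subset\R$ be effectively closed. There is a normalized form $R$ of even order, with coefficients in $\Q[\mu]$ and derivatives in $x_1,x_2$ only, such that for every $n\ge2$ and $\mu\in\R$ the following are equivalent.

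{\rm(1)} $\int_{\R^n}uR\,\d x$ is nonincreasing in $t>0$ whenever $u$ is the convolution of a probability measure with the heat kernel of $\partial_tu=\Delta u$.

{\rm(2)} $\mu\in K$.

\noindent In particular, at one fixed order, property {\rm(1)} is undecidable for rational forms in each dimension $n\ge2$.
\end{theorem}

The proof is in Section \ref{s-heat}. The form $R$ constructed there is not invariant.

\subsection{Comparison with existing results}

The methods of \cite{JM,ZAG,GYG20,GYG,WYG} prove an integral inequality by reducing it to a finite problem in real algebra. The use of quantifier elimination to find parameter ranges for entropy dissipation goes back to J\"ungel and Matthes \cite{JM}. Recent results on particular inequalities along the heat flow include \cite{Sun,WY}. In \cite{GYG20} it is shown that the constraints known there do not prove the conjectured signs of the fifth derivative of the entropy for $n=1$ or of the fourth for $n=2$. That is a statement about one list of constraints. Corollary \ref{cor} shows that every r.e.\ list misses a valid inequality. This does not conflict with the use of quantifier elimination in \cite{GYG}, where it is applied to a sufficient condition.

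We know of no earlier undecidability result for inequalities of type \eqref{ineq}. The closest model is the theorem of Hatami and Norine \cite{HN} on linear inequalities between graph homomorphism densities; see also \cite{BRW}. From them we take the plan of reducing from Hilbert's tenth problem by penalizing the distance to a discrete set, and of deducing that a proof method is incomplete. Their discrete set comes from extremal graph theory, and they use the fact that products of densities are again densities. Here we have a single integral of a single function, and the lattice comes from step 1. Undecidability is also known for conditional information inequalities between discrete random variables \cite{Li}, for various problems on algebraic differential equations \cite{DL}, and for Lyapunov stability of polynomial vector fields \cite{Korda}.

The next proof adapts an idea of Ahmadi, Olshevsky, Parrilo and Tsitsiklis \cite[Theorem 2.3]{AOPT}. They reduce nonnegativity of a biquadratic form to convexity of a quartic, by adding terms that dominate the mixed entries of the Hessian.

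\subsection{Proof of Theorem \ref{th-heat}}\label{s-heat}

{\bf The form.} Here $\gamma=1$. As in \eqref{gtheta}, with the single parameter $\theta=\mu$, choose $g,\Lambda$ with coefficients in $\Q[\mu]$ such that $g\ge0$ on $\Z^r$ exactly when $\mu\in K$. Put $\kappa=8(J+1)!$ and $k_0=2m_0+2$. Choose $m$ so that $k=2m+2$ is a multiple of $\kappa$ and $k\ge\kappa+2k_0$.

In dimension one, let $X_j=u^{(j)}/u$ for $1\le j\le J+1$. By \eqref{QQ} we can write
\begin{equation}\label{b}
\QQ(\ell;\psi)=b(X;\psi,\psi'+X_1\psi),
\end{equation}
where $b(X;Y_1,Y_2)$ is a polynomial, is a quadratic form in $Y$, and is divisible by $X_1^{k-k_0}$. Give $X_j$ and $Y_j$ the weight $j$. Then $b$ has weight $k$. Define
\begin{align*}
\Sigma&=\sum_{j=1}^{J+1}(X_1^{2j}+X_j^2)^{\kappa/(2j)}+\sum_{j=1}^2(X_1^{4j}+Y_j^4)^{\kappa/(4j)},\\
R&=b(X;Y)+X_1^{k-6}Y_1^2Y_2^2+\Gamma\,\Sigma^{k/\kappa},\qquad \Gamma=C_0(1+\|b\|^2).
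\end{align*}
Here $\|b\|^2\in\Q[\mu]$ is the sum of the squares of the coefficients of $b$, and $C_0$ is an integer. On $\R^n$ we substitute
\[
X_j=\partial_1^ju/u,\qquad Y_1=\partial_2u/u,\qquad Y_2=\partial_1\partial_2u/u,
\]
which makes $R$ a normalized form of order $k$. Write $Z=(X,Y)$, and let $R''(Z)[\xi,\eta]$ be the second derivative of the polynomial $R$ at $Z$ in the direction $(\xi,\eta)$.

\begin{lemma}\label{lm-hess}
If $C_0$ is large enough, depending only on $k$ and $J$, then
\[
R''(Z)[\xi,\eta]\ge2b(X;\eta_1,\eta_2-Y_1\xi_1)\qquad\text{for all }Z,\xi,\eta.
\]
Also $R''(X,0)[0,\eta]=2b(X;\eta)$.
\end{lemma}

\begin{proof}
The last identity holds because $R-b$ has no terms of degree two in $Y$.

Both sides of the inequality have weight $k$ when $\xi_j,\eta_j$ have weight $j$. By scaling and continuity we may assume $\Sigma(Z)=1$. Then all coordinates of $Z$ lie in $[-1,1]$. Put $x=|X_1|$ and $E=|\xi|^2+Y_1^2\eta_1^2+Y_2^2\eta_2^2$. A nonnegative convex polynomial $h$ satisfies $(h^q)''\ge h^{q-1}h''$ for integers $q\ge1$. Applying this to each term of $\Sigma$, and then to $\Sigma$, gives
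\[
(\Sigma^{k/\kappa})''\ge\Sigma''\ge x^\kappa E .
\]
Direct differentiation gives, with $C=C(k,J)$,
\begin{align*}
(X_1^{k-6}Y_1^2Y_2^2)''&\ge2x^{k-6}|Y|^2|\eta|^2-Cx^{k-8}E,\\
b''-2b(X;\eta_1,\eta_2-Y_1\xi_1)&\ge-C\|b\|\,x^{k-k_0-2}\big(|Y||\eta||\xi|+|\xi|^2\big).
\end{align*}
In the second estimate the terms quadratic in $\eta$ cancel, and every term linear in $\eta$ contains a component of $Y$ and a component of $\xi$. Finally,
\[
C\|b\|\,x^{k-k_0-2}|Y||\eta||\xi|\le2x^{k-6}|Y|^2|\eta|^2+\tfrac18C^2\|b\|^2x^{k-2k_0+2}|\xi|^2 .
\]
The exponents $k-8$, $k-k_0-2$ and $k-2k_0+2$ are all at least $\kappa$. So $\Gamma x^\kappa E$ absorbs the remaining negative terms when $C_0$ is large.
\end{proof}

{\bf The time derivative.} Let $u$ be as in (1). Each component of $Z$ is a solution of the heat equation divided by $u$, so $\partial_tZ=\Delta Z+2\nabla\ell\cdot\nabla Z$. Hence
\[
(\partial_t-\Delta)\big(uR(Z)\big)=-uT,\qquad T=\sum_{i=1}^nR''(Z)[\partial_iZ],
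\]
and $T$ is a normalized form of order $k+2$. Each quotient $\partial^\alpha u/u$ is a conditional expectation of the same quotient for the heat kernel. By Jensen's inequality, $\int u|\partial^\alpha u/u|^q\,\d x\le C_{n,\alpha,q}\,t^{-q|\alpha|/2}$ for all $q\ge1$. Thus $u(t)$ is admissible. Integrating against spatial cutoffs that tend to $1$ gives
\begin{equation}\label{diss}
\int uR\,\d x\,\Big|_{t_1}^{t_2}=-\int_{t_1}^{t_2}\!\!\int uT\,\d x\,\d t,\qquad0<t_1<t_2.
\end{equation}

{\bf Case 1:} $\mu\in K$. Let $\ell\in C_c^\infty(\R^n)$, fix $i$, and put $\psi=\partial_iY_1$. Since $Y_2=\partial_1Y_1+X_1Y_1$,
\[
\partial_iY_2-Y_1\partial_iX_1=\partial_1\psi+X_1\psi .
\]
By Lemma \ref{lm-hess} and \eqref{b}, $R''(Z)[\partial_iZ]\ge2\QQ(\ell;\psi)$, where $\QQ$ is the one-dimensional expression in the variable $x_1$. Apply Lemma \ref{lm3}(1) on every line parallel to the $x_1$-axis, and sum over $i$. This gives $\int e^\ell T\,\d x\ge0$. By Lemma \ref{lm-test}, $T$ is valid, and \eqref{diss} proves (1).

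{\bf Case 2:} $\mu\notin K$. By Lemma \ref{lm3}(2), there is $\ell_1\in C_c^\infty(\R)$ with $\int e^{\ell_1}Q(\ell_1)\,\d x_1<0$. Write $x=(x_1,x')$, and choose $\ell_0\in C_c^\infty(\R^n)$ equal to $\ell_1(x_1)$ for $|x'|\le1$. Let $\chi=\chi_1(x_1)\chi_2(x')\in C_c^\infty(\R^n)$, where $\chi_1=1$ near the support of $\ell_1$, and $\chi_2\not\equiv0$ is supported in $|x'|<1$. Put
\[
\ell=\ell_0+\lambda^{-3}\chi\cos(\lambda^2x_2),\qquad\lambda\to\infty .
\]
Outside the support of $\chi$ nothing depends on $\lambda$. On that support, $X$ converges uniformly to its value for $\ell_1$, and $Y=O(\lambda^{-1})$. All first derivatives of $Z$ stay bounded there, except for
\[
\partial_2Y=-\lambda\cos(\lambda^2x_2)\,(\chi,\ \partial_1\chi+X_1\chi)+O(1).
\]
The function $\cos^2(\lambda^2x_2)$ converges weakly to $\frac12$. So the last identity of Lemma \ref{lm-hess} gives
\[
\lim_{\lambda\to\infty}\lambda^{-2}\int e^\ell T\,\d x=\int\chi_2^2\,\d x'\int e^{\ell_1}\QQ(\ell_1;\chi_1)\,\d x_1 .
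\]
Since $\QQ$ vanishes where $\ell_1'=0$, we have $\QQ(\ell_1;\chi_1)=Q(\ell_1)$, and the limit is negative.

By Lemma \ref{lm-test}, there is a smooth positive density $u_0$, a multiple of a Gaussian outside a compact set, with $\int u_0T\,\d x<0$. Let $u$ be the heat flow from $u_0$. Jensen's inequality gives
\[
\int u\,|\partial^\alpha u/u|^q\,\d x\le\int u_0\,|\partial^\alpha u_0/u_0|^q\,\d x<\infty\qquad(q\ge1).
\]
So $\int uT^2\,\d x$ stays bounded as $t\to0$. Also $u\to u_0$ in $L^1$, and smoothly on compact sets. The Cauchy--Schwarz inequality controls the tails, so $\int uT\,\d x$ converges to its negative value at $t=0$. By \eqref{diss}, $\int uR\,\d x$ is strictly increasing for small $t>0$, and (1) fails.

For the last assertion, take $K=\{\mu:\dist(\mu,\mathcal H)\ge\frac12\}$ with $\mathcal H$ as in the proof of Corollary \ref{cor}, and let $\mu$ run through the integers. \qed

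\section{Conclusion}

We have determined which subsets of $\D$ are exact parameter ranges of inequalities of type \eqref{ineq}. The only restriction is that failure can be detected by a search over test functions. Quantifier elimination therefore cannot describe all these ranges, whichever constraints are supplied, and no sound algorithmic procedure proves all the valid inequalities.

Three questions are left open. First, we do not know the least order at which undecidability appears; our construction says nothing about order four, the order used in \cite{GYG}. Second, the particular forms that arise from the derivatives of $H_p$ and $N_p$ may still have simple ranges. Third, Theorem \ref{th-heat} uses a second space variable and the linearity of the heat equation, and we do not know whether it extends to $n=1$ or to $p\ne1$.

\end{document}
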